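# Convergence Independent of Network Size for Distributed Management of Energy Bodies With Random Loads on Low-Dimensional Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies how many iterations one energy body (EB) needs to learn its optimal prices and operating points in a large power, heat, and gas network. Participants and lines have strongly convex, possibly nonsmooth costs and arbitrary closed convex operating sets. Prices are capped, and the loads are independent with bounded unimodal densities. First, we prove a local error bound for a nodal-price form of double-Newton descent. It shows that, with high probability, the influence of the network outside a region decays exponentially in the effective resistance to the boundary of the region. Then, we bound the number of iterations by a polynomial in $\log(1/\varepsilon)$, the inverse noise level, and the inverse failure probability, with no dependence on the number of EBs. This holds on networks of subquadratic growth and for most EBs of radial networks of polynomial growth. With Gaussian loads and uncongested, uniformly conducting lines for all carriers, it also holds for growth exponents below $5/2$ and on tori of dimension at most three. Finally, we show that no distributed algorithm has such a bound for worst-case loads, or on four-dimensional tori.**

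***Index Terms*—Distributed algorithm, effective resistance, energy body (EB), locality, Newton descent, smoothed analysis.**

## I. Introduction

An energy internet links many EBs, each of which produces, converts, and consumes several energy carriers. Li *et al.* [1] formulated the joint planning of these activities and of the flows between EBs, and proposed the distributed double-Newton descent (DDND) algorithm. Their main theorem asserts exponential convergence for twice differentiable, strongly convex costs and affine constraints. Its statement gives no rate. Their simulations suggest that the convergence time grows little with the system, which is the property that matters most for a distributed method.

Existing convergence results fall into two groups. The first controls the error of the whole network. Yi *et al.* [2] proved asymptotic convergence with general convex local sets. Exponential rates are known under rank conditions [3] and through polyhedral error bounds [4]. Optimal rates are known for smooth, strongly convex costs with affine equality constraints [5]; see [6] for extensions and [7] for local rates on nonpolyhedral cones. Rockafellar [8] showed that linear convergence of the proximal point method is generic, and smoothed analysis [9] has given quantitative linear rates for perturbed problems [10], [11]. The rates in this group involve the dimension, a spectral gap, or a condition number of the entire problem.

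The second group asks whether distant data matter at all. Rebeschini and Tatikonda [12] proved exponential decay of sensitivity on expanders, for smooth flow problems without inequality constraints. Shin *et al.* [13] allowed inequalities. Their result concerns small perturbations, and it is uniform in the network size when second-order conditions and linear independence of the active constraints hold uniformly. Gamarnik *et al.* [14] treated discrete decisions whose interactions are weak relative to their random rewards.

These hypotheses are hard to meet in energy management. When the devices of a region are saturated, they pass every imbalance on to their neighbors, and uniform regularity is lost. We show that load uncertainty of any positive size can replace such hypotheses. The contributions are as follows.

1) For strongly convex costs, arbitrary closed convex sets, capped prices, and independent loads with bounded unimodal densities, Theorem 1 bounds the error at one EB using only the size of a chosen region and an effective resistance. It needs no constraint qualification, strict complementarity, or warm start. It remains valid if the routers outside the region announce arbitrary prices within the cap.

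2) Under the same assumptions, Theorem 2 gives iteration bounds that are polylogarithmic in the accuracy and independent of the network size. Congestion is allowed on networks of subquadratic growth and, for most EBs, on radial networks of polynomial growth. Networks of quadratic growth and three-dimensional tori are covered when the loads are Gaussian and all carriers have uncongested, uniformly conducting lines.

3) Three examples show the limits. For worst-case loads, every distributed algorithm needs a number of rounds proportional to the length of a path. On four-dimensional tori, the dependence on the noise level must be exponential. On paths, and on radial networks of exact polynomial growth, our power of $\log(1/\varepsilon)$ is sharp for the algorithm with gain $\theta=1$.

To our knowledge, these are the first size-independent polylogarithmic bounds for constrained problems of this kind that assume neither uniform regularity nor weak coupling.

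Several ingredients are borrowed. The iteration is a constant-parameter version of the scheme of Auslender and Teboulle [15], applied to the dual problem. Lemma 1 is a continuous isolation lemma [16], whose proof combines the shift argument of [17] with the contact-set method [18]. Exponential weights come from [19], and weights built from electrical potentials come from [20]. That weak random fields destroy long-range influence in low dimension is the principle of Imry and Ma [21], made rigorous for spin systems in [22].

## II. System Structure and Problem Formulation

### A. EB and Energy Distribution Model

Let $\mathcal N$ be a set of $n$ EBs. EB $i$ has an energy router and a must-run load $b_i\in\mathbb R^3$ of power, heat, and gas. We write $|\cdot|$ for the Euclidean norm.

Participants and lines are both called *units*. A participant has one terminal EB and a line has two. We write $i\in a$ if $i$ is a terminal of unit $a$. The unit injects $x_{a,i}\in\mathbb R^3$ into each terminal at cost $f_a(x_a)$, where $x_a=(x_{a,i})_{i\in a}$ and $f_a=+\infty$ outside the operating set. Each EB also has a balancing resource that supplies $s_i\in\mathbb R^3$ at cost $\phi_i(s_i)$.

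*Assumption 1:* Each $f_a$ is proper, closed, and $(1/L_a)$-strongly convex, and $\sum_{a\ni i}L_a\le\ell$ for all $i$. Each $\phi_i:\mathbb R^3\to\mathbb R$ is convex and $P$-Lipschitz in the 1-norm.

A lossless line as in [1] injects $(-\chi,\chi)$ of one carrier at cost $c_a\chi^2$, subject to a capacity bound, and has $L_a=1/c_a$. Assumption 1 also admits nonsmooth tariffs, curved operating regions, and convex loss models.

The basic balancing cost is $\phi_i=P\|\cdot\|_1$, which represents shedding or spilling at price $P$. This penalty is exact whenever the problem without balancing has optimal prices in $[-P,P]$.

### B. Energy Management Problem

The problem is

$$\min\ \sum_a f_a(x_a)+\sum_i\phi_i(s_i)\quad\text{subject to}\quad s_i+\sum_{a\ni i}x_{a,i}=b_i,\quad i\in\mathcal N. \tag{1}$$

Write $y_a=(y_i)_{i\in a}$. The optimal prices minimize

$$F(y)=\sum_a f_a^*(y_a)+\sum_i\phi_i^*(y_i)-\langle b,y\rangle , \tag{2}$$

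where $f_a^*$ and $\phi_i^*$ are convex conjugates. The gradient $\nabla f_a^*$ is $L_a$-Lipschitz, and $\operatorname{dom}\phi_i^*\subseteq[-P,P]^3$. Hence $F$ has a minimizer $y^\star$. The solution of (1) is

$$x_a^\star=\nabla f_a^*(y_a^\star),\qquad s_i^\star=b_i-\sum_{a\ni i}x^\star_{a,i}\in\partial\phi_i^*(y_i^\star).$$

We put $D(z)=F(y^\star+z)-F(y^\star)$.

### C. Load Uncertainty

*Assumption 2:* The $3n$ components of $b$ are independent, and each has a unimodal density bounded by $1/(2\sigma)$.

Examples are arbitrary forecasts plus errors that are uniform on $[-\sigma,\sigma]$ or Gaussian with variance $\sigma^2$. The loads are drawn once, and the algorithm solves (1) for the realized loads. For a failure probability $\delta\in(0,1)$, define

$$K=\max\{1,\ell P/\sigma\}/\delta .$$

This number involves only local data.

## III. Newton-Based Distributed Strategy and Its Local Convergence

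### A. Communication Structure and Preliminaries

Let $\mathcal G$ be the simple graph on $\mathcal N$ in which $i\sim k$ if some line joins $i$ and $k$. We assume that it is connected and that adjacent routers communicate. Let $B(i,r)$ be the ball of radius $r$ around $i$. We say that $\mathcal G$ has *growth* $(\Gamma,d)$, where $d\ge1$, if $|B(i,r)|\le\Gamma r^d$ for all $i$ and all integers $r\ge1$. A network in the plane with bounded line lengths and a bounded density of EBs has growth exponent $d=2$.

Fix an EB $o$ and a set $U\ni o$. Let $\partial U$ consist of the nodes of $U$ that have a neighbor outside $U$. The effective resistance $R=R(o,\partial U)$ is defined by

$$\frac1R=\min\Big\{\sum_{\text{edges }ik}(\psi_i-\psi_k)^2:\ \psi_o=1,\ \psi=0\text{ on }\partial U\Big\}.$$

We set $R=\infty$ if $\partial U=\emptyset$, and $R=0$ if $o\in\partial U$.

A *chain of cutoffs* is a sequence $\eta^1,\dots,\eta^m:\mathcal N\to[0,1]$ with two properties:

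- Each $\eta^j$ equals one at $o$, and vanishes on $\partial U$ and outside $U$.
- $\eta^{j+1}=1$ on the support of $\eta^j$ and on all neighbors of that support.

Every subsequence of a chain is a chain. We put $q_i^j=\max_{k\sim i}(\eta_i^j-\eta_k^j)^2$, which vanishes outside $U$.

*Lemma 1:* Let $G$ be proper and lower semicontinuous with bounded domain. Let $\zeta_1,\dots,\zeta_N$ be linear forms with $|\zeta_j|\le P_j$ on that domain. Let $\xi_1,\dots,\xi_N$ be independent with unimodal densities bounded by $1/(2\sigma)$, and let $\lambda_j\ge0$. With probability at least $1-2\sum_j\lambda_jP_j/\sigma$, every minimizer $\bar y$ of $G_\xi=G-\sum_j\xi_j\zeta_j$ satisfies

$$G_\xi(y)\ge G_\xi(\bar y)+\sum_j\lambda_j\,\zeta_j(y-\bar y)^2\quad\text{for all }y. \tag{3}$$

The proof is in Appendix A. Taking all $\lambda_j$ positive and letting them tend to zero shows that $y^\star$ is almost surely unique under Assumption 2.

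### B. Main Algorithm

Fix a gain $\theta\in(0,1]$. Router $i$ stores a price $y_i$ and a filtered price $u_i$. One iteration is

$$w_i=(1-\theta)u_i+\theta y_i, \tag{4}$$

$$x_a=\arg\min_x\{f_a(x)-\langle w_a,x\rangle\}, \tag{5}$$

$$y_i^+=\arg\min_z\Big\{\phi_i^*(z)+\Big\langle\sum_{a\ni i}x_{a,i}-b_i,z\Big\rangle+\frac{\theta\ell}2|z-y_i|^2\Big\}, \tag{6}$$

$$u_i^+=(1-\theta)u_i+\theta y_i^+ . \tag{7}$$

> **Algorithm 1: Nodal-price double-Newton descent.**
>
> **Initialize:** From any $y_i\in[-P,P]^3$, perform (4)–(7) once with $\theta$ replaced by $1$. This gives $u(0)=y(0)$.
>
> **Repeat:**
> 1. Each router sends $w_i$ to its participants and adjacent routers.
> 2. Each unit responds by (5). The response of a line is computed at both of its ends.
> 3. Each router performs (6) and (7).

*Remark 1:* For $\phi_i=P\|\cdot\|_1$, step (6) is a clipped price adjustment. The sum in (6) can be accumulated along a spanning tree inside the EB. All messages are three-dimensional, no participant reveals its cost function, and no agent needs to know $n$, $\sigma$, or $\delta$.

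*Remark 2:* The continuous-time form of (4), (5), and (7) is $\dot u=\theta(y-u)$, $x_a=\nabla f_a^*(u_a)$. Where the cost is smooth and the constraints are inactive, this reads $\dot x_a=\theta\nabla^2f_a(x_a)^{-1}(y_a-\nabla f_a(x_a))$. This is the Newton motion used in [1] for both participants and lines. For $\theta=1$, the iteration is classical dual decomposition.

*Remark 3:* Nodal prices are necessary. As printed, equations (37)–(39) of [1] force a common price for all participants at equilibrium. Take two EBs with generation costs $x^2/2$, loads $0$ and $3$, a line of cost $\chi^2/2$, and inactive bounds. A common price gives the outputs $(3/2,3/2)$, whereas the joint optimum is $(1,2)$.

### C. Convergence Results

Let $e_i(t)$ be the largest of the distances from $y_i(t)$, $u_i(t)$, and $w_i(t)$ to $y_i^\star$. These errors control the operating points and flows, because

$$|x_a(t)-x_a^\star|^2\le L_a^2\sum_{i\in a}e_i(t)^2 .$$

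The next lemma is deterministic.

*Lemma 2:* Let Assumption 1 hold, let $\eta^1,\dots,\eta^m$ be a chain of cutoffs, and let $\alpha\in(0,1]$. Suppose that, for all $z$ and $j$,

$$D(z)\ge\alpha\ell\sum_{i\in U}|z_i|^2, \tag{8}$$

$$D(z)\ge3\ell\sum_iq_i^j|z_i|^2 . \tag{9}$$

Then, with $\rho=\min\{\theta/8,\alpha/(20\theta)\}$, for all $t\ge0$,

$$e_o(t)^2\le\frac{48P^2|U|}{\theta^2}\Big[6(1+\rho)^{-t}+\frac5\rho\Big(1+\frac\theta4\Big)^{-m}\Big].$$

This remains true if the routers outside $U$ announce arbitrary vectors $w_i\in[-P,P]^3$ at every step.

The proof is in Appendix B. Random loads supply the hypotheses of Lemma 2, which gives the main estimate.

*Theorem 1:* Let Assumptions 1 and 2 hold. Fix $o\in U\subseteq\mathcal N$ and put $\rho=\min\{\theta/8,\,1/(240\theta K|U|)\}$. With probability at least $1-\delta$, for every initialization and all $t\ge0$,

$$e_o(t)^2\le\frac{288P^2|U|}{\theta^2}\Big[(1+\rho)^{-t}+\frac1\rho\exp\Big(-\frac{\theta\,R(o,\partial U)}{1450K}\Big)\Big]. \tag{10}$$

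On the same event, (10) holds if the routers outside $U$ announce arbitrary prices in $[-P,P]^3$.

The proof is in Appendix C. For $U=\mathcal N$ the second term vanishes, so convergence is almost surely exponential, in line with [8]. Smaller sets $U$ remove the dependence on $n$.

For $\varepsilon\in(0,1)$, let $T_o$ be the least $T$ such that, with probability at least $1-\delta$, we have $e_o(t)\le\varepsilon P$ for every initialization and all $t\ge T$. Put $\Lambda=\ln(3K/\varepsilon)$.

*Theorem 2:* Let Assumptions 1 and 2 hold. The following bounds hold with a constant $C$ that depends only on $\theta$, $\Gamma$, and $d$.

a) If $\mathcal G$ has growth $(\Gamma,d)$ with $d<2$, then every EB satisfies
$$T_o\le C(K\Lambda)^{2/(2-d)}.$$

b) If $\mathcal G$ is a tree with growth $(\Gamma,d)$, for any $d$, then all but at most $\delta n$ EBs satisfy
$$T_o\le C\delta^{-1}(K\Lambda)^{d+1}.$$

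c) Suppose that the loads are Gaussian with variance $\sigma^2$. Suppose also that every edge has, for each carrier, a lossless line of cost $c_a\chi^2$ with $\ell c_a\le\Gamma$ and capacity at least $P/c_a$. Let $\mathcal G$ have growth $(\Gamma,d)$ with $d<5/2$ and put $p=4d/5$, or let $\mathcal G$ be a torus $\mathbb Z_N^d$ with $d\le3$ and put $p=4d/(d+4)$. Then every EB satisfies
$$T_o\le C(K\Lambda^2)^{2/(2-p)}.$$

The proof is in Appendix D. The guarantee is for each EB separately, so a small fraction of the EBs may be slower.

For the costs and constraints of [1], Algorithm 1 also retains exponential convergence for every load. The next statement follows from the error-bound method of [4] and is included for completeness.

*Proposition 1:* Let Assumption 1 hold with $\phi_i=P\|\cdot\|_1$, and let each $f_a$ be a $C^2$ function restricted to a polytope. For every $b$, all variables of Algorithm 1 converge exponentially to optimal values, at a rate that depends on the instance.

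The proof is in Appendix E.

## IV. Analytical Case Studies

Throughout this section, $\phi_i=P\|\cdot\|_1$ and the lines have unlimited capacity. Sections IV-A and IV-C apply to every algorithm in which an EB starts with its own data and the graph, and exchanges arbitrary messages with its neighbors once per round.

### A. Worst-Case Loads

Consider power alone, on a path with $n=4k-1$ nodes, zero loads, line costs $\chi^2/2$, and $P=1$. The only participants are at nodes $1$ and $n$, with costs $x^2/2\mp x$ and $x^2/2\pm x$.

A common flow $\chi$ costs $(n+1)\chi^2/2\mp2\chi$. The optimal flow is therefore $\pm1/(2k)$, and the prices $y_j^\star=\pm(j/(2k)-1)$ respect the cap.

Node $k$ cannot distinguish the two signs in fewer than $k-1$ rounds. Until then, its worst-case price error is at least $1/2$, and its worst-case flow error is at least $1/(2k)$. Thus prices require $\Omega(n)$ rounds, and any size-independent bound for flow accuracy $\varepsilon$ is $\Omega(1/\varepsilon)$. With random loads and fixed $K$, Theorem 2a gives $O(\log^2(1/\varepsilon))$.

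### B. Sharpness of the Power of the Logarithm

Let $\theta=1$. Suppose that $\mathcal G$ has degrees at most $\Gamma$ and that $|B(o,r)|\ge r^d/\Gamma$, where $r$ is so large that $\lambda=\Gamma r^{-d}\le1/16$. Put a power line of cost $\chi^2/2$ on every edge, and give each EB the following participants:

- a power unit and a gas unit, each of cost $x^2/2$;
- a heat unit of cost $x^2/2+|x|$;
- a converter that injects power $\chi$ and heat $-\chi$ at cost $\chi^2/(2\lambda)$.

Let the loads be uniform on $[-1/8,1/8]$, and take $P=2$, $\ell=2\Gamma+4$, and $\delta=1/2$. Then $K$ does not depend on $r$.

Without the cap, the optimal power prices $p_i$ and heat prices $h_i$ solve

$$p_i+\sum_{k\sim i}(p_i-p_k)+\lambda(p_i-h_i)=b_i^{p},\qquad \operatorname{sgn}(h_i)(|h_i|-1)_++\lambda(h_i-p_i)=b_i^{h}.$$

The maximum principle gives $\|p\|_\infty\le1/8+\lambda\|h\|_\infty$ and $\|h\|_\infty\le9/8+\lambda\|p\|_\infty$. Hence $\|p\|_\infty\le1/4$ and $\|h\|_\infty<2$, so the cap is inactive. With probability at least $1-(1-2\lambda)^{1/\lambda}>1/2$, some $j\in B(o,r)$ has $|b_j^h|\le\lambda/4$. At that node, $h_j=p_j+b_j^h/\lambda\in[-1/2,1/2]$.

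Start with all prices equal to $P$. The iteration map preserves the componentwise order and fixes $y^\star$, so all errors stay nonnegative. Compare the iterate with points that differ from $y^\star$ in one coordinate by $\epsilon\le1/2$. This shows the following for one step:

- An error of at least $\epsilon$ in $h_j$ leaves errors of at least $(1-\lambda/\ell)\epsilon$ in $h_j$ and $\lambda\epsilon/\ell$ in $p_j$.
- An error of at least $\epsilon$ in a power price leaves an error of at least $\epsilon/\ell$ in each adjacent power price.

Therefore

$$e_o(t)\ge\tfrac12(1-\lambda/\ell)^t\,\lambda\,\ell^{-r-1}\qquad(t\ge r).$$

At $t=\lceil r^{d+1}\rceil$, this is at least $e^{-O(r)}$. So $T_o=\Omega(\log^{d+1}(1/\varepsilon))$ for some $\varepsilon=e^{-\Theta(r)}$. This matches Theorem 2a on paths, and Theorem 2b on trees whose balls have size of order $r^d$.

### C. Failure in Dimension Four

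Consider $\mathbb Z_N^4$ with $N$ large and even. Put a line of cost $\chi^2/2$ for each carrier on each edge, and a participant of cost $N^2|x|^2/2$ at each node. We may take $\ell=49$. The loads are standard Gaussian, except that the power loads on the hyperplane $i_1=N/2$ have mean $\pm1/N$.

Without the cap, the prices of each carrier solve $(\mathcal L+N^{-2}I)y=b$, where $\mathcal L$ is the graph Laplacian. The eigenvalue at frequency $k$, with $\|k\|_\infty\le N/2$, is at least $(1+16|k|^2)/N^2$. Each price therefore has variance at most

$$\sum_k(1+16|k|^2)^{-2}=O(\log N).$$

Define $\mu$ by $2\sinh(\mu/2)=1/N$. Substitution shows that the mean power price is

$$\pm\frac{\cosh(\mu i_1)}{2N\sinh\mu\,\sinh(\mu N/2)},\qquad |i_1|\le N/2,$$

and its magnitude lies in $[1/2,2]$.

Use the same noise for both signs, and let $P$ be a large multiple of $\log N$. By a union bound, the cap is inactive in both instances with probability at least $0.9$. On this event, the two optimal prices at the origin differ by at least $1$. The origin cannot distinguish the instances in fewer than $N/2$ rounds. For one sign, its error is then at least $1/2$ with probability at least $0.45$.

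For $\delta=1/4$ and $\varepsilon=1/(3P)$, we have $K=O(\log N)$ and $\Lambda=O(\log\log N)$. Hence $e^{\Omega(K)}$ rounds are necessary, and the restriction to tori with $d\le3$ in Theorem 2c is sharp.

## V. Conclusion

For strongly convex costs, capped prices, and independent loads with bounded unimodal densities, we have refined network-wide exponential convergence to an explicit estimate at a single EB. The estimate allows arbitrary closed convex operating sets. On the network classes of Theorem 2, it gives iteration bounds that are polylogarithmic in the accuracy and independent of the number of EBs. We have not obtained such a bound for meshed networks of quadratic growth with congested lines. Their effective resistance may grow only logarithmically, which is too slow for (10).

## Appendix A: Proof of Lemma 1

Conditioning on the $\xi_j$ with $\lambda_j=0$, we may assume that $M=\operatorname{diag}(\lambda_j)$ is positive definite. Let $S$ be the set of $\xi$ for which some $\bar y$ satisfies (3). It is closed, by compactness and lower semicontinuity. For $\xi\in S$, all minimizers share one value $\bar\zeta(\xi)$ of $\zeta=(\zeta_j)$, and all of them satisfy (3). Define $\Psi(\xi)=\xi-2M\bar\zeta(\xi)$ on $S$.

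Expanding the square shows that (3) holds exactly when $\bar y$ attains the maximum in

$$H(p)=\max_y\{\langle p,\zeta(y)\rangle+\zeta(y)^TM\zeta(y)-G(y)\}$$

for $p=\xi-2M\zeta(\bar y)$. The maximum is attained for every $p$, so $\Psi$ maps $S$ onto $\mathbb R^N$.

The function $H$ is convex and $\bar\zeta(\xi)\in\partial H(\Psi(\xi))$. Since $\xi=\Psi(\xi)+2M\bar\zeta(\xi)$, monotonicity of $\partial H$ shows that $\Psi$ is 1-Lipschitz in the norm $|M^{-1/2}\cdot|$. Hence $\Psi$ does not increase Lebesgue measure.

Let $\varrho=\prod_j\varrho_j$ be the density of $\xi$, and put

$$\varrho_-(p)=\prod_j\ \inf_{|h|\le2\lambda_jP_j}\varrho_j(p_j+h).$$

The map $\Psi$ is onto and moves coordinate $j$ by at most $2\lambda_jP_j$. Therefore $\{\varrho_->s\}\subseteq\Psi(S\cap\{\varrho>s\})$ for every $s>0$. Integrating the measures over $s$ gives $\Pr(S)\ge\int\varrho_-$.

Each superlevel set of $\varrho_j$ is an interval, and the infimum shortens it by at most $4\lambda_jP_j$. Only levels below $1/(2\sigma)$ contribute. Thus

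$$\int\varrho_-\ge\prod_j(1-2\lambda_jP_j/\sigma)_+\ge1-2\sum_j\lambda_jP_j/\sigma.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

Put $\Delta=2\sqrt3P$, the diameter of $[-P,P]^3$. The claim is trivial for $m=0$, so let $m\ge1$.

*1) Centering and weights.* We have $D=\sum_aD_a+\sum_iD_i$, where

$$D_a(z)=f_a^*(y_a^\star+z_a)-f_a^*(y_a^\star)-\langle x_a^\star,z_a\rangle,$$

$$D_i(z)=\phi_i^*(y_i^\star+z_i)-\phi_i^*(y_i^\star)-\langle s_i^\star,z_i\rangle .$$

These functions are convex, nonnegative, and zero at the origin. From now on, $u$, $y$, and $w$ denote deviations from $y^\star$. Put $v=y^+-u$ and $g_a=\nabla D_a(w)=x_a-x_a^\star$. The vectors $u_i,y_i,w_i,v_i$ have norm at most $\Delta$, so $|g_a|\le\sqrt2L_a\Delta$. The initialization and convexity ensure that $D_i(u)<\infty$ for $i\in U$.

Let $\beta=\theta/4$, $\gamma=1/(1+\beta)$, and $\pi_j=\beta\gamma^j$. Then $\sum_{k=j+1}^m\pi_k+\gamma^m=\gamma^j$ and $\pi_j\le\frac54\pi_{j+1}$. Define

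$$\omega=\sum_{j=1}^m\pi_j\eta^j+\gamma^m\mathbf 1_U,\qquad \omega_a=\min_{i\in a}\omega_i .$$

Thus $0\le\omega\le1$ and $\omega_o=1$. Put

$$\|z\|^2=\ell\sum_{i\in U}\omega_i|z_i|^2,\qquad \mathcal D=\sum_{a\subseteq U}\omega_aD_a+\sum_{i\in U}\omega_iD_i,\qquad \Xi=\gamma^m\ell|U|\Delta^2 .$$

*2) Weighted growth.* Let $X_j=\ell\sum_iq_i^j|u_i|^2$ and $Z_j=D(\eta^ju)$, where the product is taken nodewise. Put $X=\sum_j\pi_jX_j$ and $Z=\sum_j\pi_jZ_j$.

By convexity, a term of $D$ that involves only node $i$ has a value at $\eta u$ of at most $\eta_i$ times its value at $u$. For a line, smoothness and nonnegativity give $|\nabla D_a|^2\le2L_aD_a$, and hence $D_a(z+z')\le2D_a(z)+L_a|z'_a|^2$. If its ends satisfy $\eta_i\ge\eta_k$, it follows that

$$D_a(\eta u)\le2\eta_kD_a(u)+L_a(\eta_i-\eta_k)^2|u_i|^2 .$$

Summing over terms and cutoffs gives $Z\le2\mathcal D(u)+X$.

For $j<m$, we have $\eta^{j+1}=1$ wherever $q^j>0$, so (9) gives $3X_j\le Z_{j+1}$. Also $\pi_mX_m\le\Xi/4$. Hence $X\le Z/2+\Xi/4$, and

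$$Z\le4\mathcal D(u)+\Xi/2,\qquad X\le2\mathcal D(u)+\Xi/2 . \tag{11}$$

Since $\eta^j\le(\eta^{j+1})^2$, (8) gives $\alpha\ell\sum_i\eta_i^j|u_i|^2\le Z_{j+1}$ for $j<m$. The remaining part of $\omega$ is at most $\frac54\gamma^m\mathbf 1_U$. Thus

$$\alpha\|u\|^2\le\tfrac54Z+\tfrac54\Xi\le5\mathcal D(u)+2\Xi . \tag{12}$$

*3) One iteration.* Let $z\in\{0,u\}$. Strong convexity in (6) and convexity of $D_i$ give, for $i\in U$,

$$\begin{aligned}D_i(u^+)\le{}&(1-\theta)D_i(u)+\theta D_i(z)-\theta\sum_{a\ni i}\langle g_{a,i},y_i^+-z_i\rangle\\&+\frac{\theta^2\ell}2\big(|y_i-z_i|^2-|y_i^+-z_i|^2-|y_i^+-y_i|^2\big).\end{aligned} \tag{13}$$

For $a\subseteq U$, use smoothness at $w$, the identity $u^+-w=\theta(y^+-y)$, and convexity. This gives

$$D_a(u^+)\le(1-\theta)D_a(u)+\theta D_a(z)+\theta\langle g_a,y_a^+-z_a\rangle+\frac{\theta^2L_a}2|y_a^+-y_a|^2 . \tag{14}$$

For $z=0$ we may subtract $\theta|g_a|^2/(2L_a)$ on the right, because $D_a(w)-\langle g_a,w_a\rangle\le-|g_a|^2/(2L_a)$.

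Multiply (13) by $\omega_i$ and (14) by $\omega_a$, and sum over all terms and both choices of $z$. The terms in $|y^+-y|^2$ have a nonpositive sum. Put

$$Q=\frac{\theta^2}2\big(\|y\|^2+\|y-u\|^2\big).$$

Since $y^+-u^+=(1-\theta)v$, we have $\|v\|^2\ge\|y^+-u^+\|^2+\theta\|v\|^2$. We obtain

$$2\mathcal D(u^+)+Q^++\frac{\theta^3}2\|v\|^2\le(2-\theta)\mathcal D(u)+Q+\theta\mathcal T, \tag{15}$$

where

$$\mathcal T=\sum_a\Big[\sum_{i\in a\cap U}(\omega_a-\omega_i)\langle g_{a,i},u_i+2v_i\rangle-\frac{\omega_a|g_a|^2}{2L_a}\Big].$$

A line leaving $U$ has $\omega_a=0$, and its inner end has $\omega_i=\gamma^m$. Since $|u_i+2v_i|=|y_i^++v_i|\le2\Delta$, these lines contribute at most $2\sqrt2\,\Xi$ to $\mathcal T$.

Along a line inside $U$, at most one cutoff $\eta^j$ changes value, and all later cutoffs equal one at both ends. In that case $\omega_a\ge\gamma^j$, so

$$(\omega_i-\omega_a)^2/\omega_a\le\min\{\beta\pi_jq_i^j,\ \beta^2\omega_i\}.$$

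By Young's inequality, the contribution of this line is at most

$$L_a\sum_{i\in a}\frac{(\omega_i-\omega_a)^2}{\omega_a}\big(|u_i|^2+4|v_i|^2\big).$$

All other units contribute at most zero. Using (11),

$$\mathcal T\le\beta X+4\beta^2\|v\|^2+2\sqrt2\,\Xi\le\tfrac12\mathcal D(u)+\tfrac{\theta^2}4\|v\|^2+3\Xi .$$

Insert this in (15) and add $\theta/20$ times (12):

$$2\mathcal D(u^+)+Q^++\frac{\theta\alpha}{20}\|u\|^2+\frac{\theta^3}4\|v\|^2\le\Big(2-\frac\theta4\Big)\mathcal D(u)+Q+4\Xi .$$

We have $Q^+\le\theta^2\|u\|^2+\frac32\theta^2\|v\|^2$, so the last two terms on the left sum to at least $\rho Q^+$. Also $1-\theta/8\le1/(1+\rho)$. Therefore $V=2\mathcal D(u)+(1+\rho)Q$ satisfies

$$V^+\le V/(1+\rho)+4\Xi . \tag{16}$$

*4) Conclusion.* Apply (13) to the initial step, with $\theta=1$ and $z=0$. This gives $D_i(u(0))\le2\ell\Delta^2$. Together with $D_a(u)\le L_a|u_a|^2/2$, it yields $V(0)\le6\ell|U|\Delta^2$. By (16),

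$$V(t)\le\ell|U|\Delta^2\big[6(1+\rho)^{-t}+5\gamma^m/\rho\big].$$

Finally, $\omega_o=1$ gives $e_o^2\le4Q/(\theta^2\ell)$, and $\Delta^2=12P^2$. Routers outside $U$ entered the proof only through the bound $|w_i|\le\Delta$. $\blacksquare$

## Appendix C: Proof of Theorem 1

Apply Lemma 1 to (2), with the coordinates as linear forms. For fixed $\lambda_i\ge0$,

$$\Pr\Big\{D(z)\ge\ell\sum_i\lambda_i|z_i|^2\text{ for all }z\Big\}\ge1-6K\delta\sum_i\lambda_i . \tag{17}$$

Hence (8) holds with $\alpha=1/(12K|U|)$, except with probability $\delta/2$. If $R=\infty$, use the cutoffs $\eta^j\equiv1$ in Lemma 2 and let $m\to\infty$. If $R=0$, (10) is trivial.

Otherwise, let $\psi$ be the potential of the unit current from $o$ to $\partial U$. Then $0\le\psi\le\psi_o=R$, and $\psi$ vanishes on $\partial U$ and outside $U$. For $0<s<R$, the edges leaving $\{\psi>s\}$ carry positive currents $\psi_i-\psi_k$ whose sum is one. In particular, $\psi$ changes by at most one along any edge.

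Let $\tau=144K$ and $m_0=\lfloor R/(\tau+1)\rfloor$. For $1\le j\le m_0$, put

$$\eta^j=\min\Big\{1,\frac{(\psi-h_j)_+}{\tau}\Big\},\qquad h_j=\psi_o-j(\tau+1). \tag{18}$$

These functions form a chain. Indeed, $h_j\ge0$, and if $\psi_i>h_j$, then $i$ and its neighbors have potential above $h_j-1=h_{j+1}+\tau$.

Along an edge with $\psi_i>\psi_k$, the quantity $(\eta_i^j-\eta_k^j)^2$ is at most $\tau^{-2}(\psi_i-\psi_k)$ times the length of $[\psi_k,\psi_i]\cap[h_j,h_j+\tau]$. A unit current crosses every level, so these bounds sum to $1/\tau$. Therefore $\sum_iq_i^j\le2/\tau$.

By (17), each index $j$ violates (9) with probability at most $36K\delta/\tau=\delta/4$. By Markov's inequality, at least half of the indices satisfy (9), except with probability $\delta/2$. This step needs no independence between the indices.

Apply Lemma 2 to the subchain of these indices. Its length satisfies $m\ge R/(290K)-1/2$. Since $\ln(1+\theta/4)\ge\theta/5$,

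$$5(1+\theta/4)^{-m}\le6\exp\big(-\theta R/(1450K)\big),$$

and (10) follows. $\blacksquare$

## Appendix D: Proof of Theorem 2

Implied constants depend only on $\theta,\Gamma,d$, and $C_0$ is a sufficiently large constant of the same kind. In each case below, $|U|$ and $1/\rho$ are polynomial in $C_0K\Lambda$. The prefactors in (10) and Lemma 2, divided by $P^2$, thus have logarithm $O(\Lambda+\ln C_0)$. It suffices to make $R/K$, or $m$ in Lemma 2, at least a fixed multiple of $C_0\Lambda$. Then $T_o=O(\Lambda/\rho)$.

*a)* Take $U=B(o,r)$. The test function $(1-\operatorname{dist}(o,\cdot)/r)_+$ gives $1/R\le\Gamma|U|/r^2\le\Gamma^2r^{d-2}$. Choose $r=\lceil(C_0K\Lambda)^{1/(2-d)}\rceil$. Then $T_o=O(K\Lambda r^d)$, which is the claim.

*b)* Let $r=\lceil C_0K\Lambda\rceil$ and $h=\lceil2\Gamma r^d/\delta\rceil$, and root the tree. Repeatedly mark a lowest vertex whose remaining subtree has at least $h$ vertices, and remove that subtree. At most $n/h$ vertices are marked. Adding their lowest common ancestors gives a set $S$ that is closed under this operation and has $|S|\le2n/h$.

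Every component of $\mathcal G-S$ has fewer than $h$ vertices. It has at most one neighbor above it. It also has at most one below it, since the lowest common ancestor of two such neighbors would lie in the component.

At most $\Gamma r^d|S|\le\delta n$ vertices lie within distance $r$ of $S$. For any other vertex $o$, let $U$ be its component together with the neighbors of that component. Then $|U|\le h+1$, and $\partial U$ has at most two vertices, both farther than $r$ from $o$. If $\partial U$ is empty, then $R=\infty$. Otherwise the unit current uses at most two edges at each of the first $r$ distances from $o$, so its energy $R$ is at least $r/2$. Hence $T_o=O(K\Lambda h)$.

*c)* For prices within the cap, the capacities of the designated lines do not restrict the response (5). Their terms $D_a$ are therefore quadratic, and

$$D(z)\ge\frac{\ell}{4\Gamma}\sum_{\text{edges }ik}|z_i-z_k|^2 . \tag{19}$$

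Cover $U=B(o,r)$ by disjoint connected blocks $J$, and let $\bar z_J$ be the average of $z$ over $J$. Suppose that each block satisfies the Poincaré inequality

$$\sum_{i\in J}|z_i|^2\le|J||\bar z_J|^2+H\sum_{\text{edges }ik\text{ in }J}|z_i-z_k|^2 , \tag{20}$$

and put $A=\sum_J\sqrt{|J|}$.

The block sums of each carrier's loads, divided by $\sqrt{|J|}$, are independent Gaussians with variance $\sigma^2$. They are also independent of the component of $b$ orthogonal to the block indicators. Condition on that component, and apply Lemma 1 to the correspondingly normalized block sums of $y$, with $P_j=P\sqrt{|J|}$ and $\lambda_j=\ell/(6KA)$. With probability at least $1-\delta$,

$$D(z)\ge\frac{\ell}{6KA}\sum_J|J||\bar z_J|^2\quad\text{for all }z.$$

By (19) and (20), inequality (8) then holds whenever $1/\alpha\ge6KA+4\Gamma H$. We choose the blocks as follows.

- *Growth $(\Gamma,d)$.* Put $h=\lceil r^{2d/5}\rceil$ and cut a spanning tree of $U$ by the removal procedure of part b). This gives at most $|U|/h+1$ blocks, each of size at most $\Gamma h$. A connected block satisfies (20) with $H=|J|^2$. Hence $H=O(h^2)$ and $A=O(r^dh^{-1/2})$.
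- *Torus.* Put $h=\lceil r^{2d/(d+4)}\rceil\le r$. Divide each coordinate cycle into arcs with between $h$ and $2h$ vertices, or use one arc if $N<h$. Take the product blocks that meet $U$. There are $O((r/h)^d)$ of them, so $A=O(r^dh^{-d/2})$. The spectral gap of a product of paths gives $H=O(h^2)$.

In both cases $A$ and $H$ are $O(r^p)$ with $p<2$. We may therefore take $1/\alpha$ to be a constant multiple of $Kr^p$.

Now use (18) with $\psi=(r-\operatorname{dist}(o,\cdot))_+$ and $\tau=\sqrt{3/\alpha}$. Then $3q_i^j\le\alpha$, so (8) implies (9) for every $j$. The length of the chain is

$$m=\lfloor r/(\tau+1)\rfloor\ge\Omega\big(r^{1-p/2}/\sqrt K\big)-1 .$$

Choose $r=\lceil(C_0^2K\Lambda^2)^{1/(2-p)}\rceil$. Lemma 2 gives $T_o=O(K\Lambda r^p)=O((K\Lambda^2)^{2/(2-p)})$. $\blacksquare$

## Appendix E: Proof of Proposition 1

Write $f_a$ as a $C^2$ function $W_a$ on a polytope with normal cones $N_a(\cdot)$. By the decomposition of $D$ in Appendix B, the minimizers of $F$ form the polyhedron

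$$Y^\star=\{y\in[-P,P]^{3n}:\ y_a\in\nabla W_a(x_a^\star)+N_a(x_a^\star)\text{ for all }a,\ \ \langle s^\star,y^\star-y\rangle=0\}.$$

Let $y$ lie in the box, and put $E=F(y)-\min F$ and $x_a=\nabla f_a^*(y_a)$. The same decomposition gives $|x_a-x_a^\star|^2\le2L_aE$ and $0\le\langle s^\star,y^\star-y\rangle\le E$.

For small $E$, polyhedrality gives $N_a(x_a)\subseteq N_a(x_a^\star)$. Since $y_a\in\nabla W_a(x_a)+N_a(x_a)$, the point $y$ violates the linear inequalities defining $Y^\star$ by $O(\sqrt E)$. Hoffman's theorem [23] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining inequalities. Since the box is bounded, there is an $\alpha\in(0,1]$ such that

$$F(y)-\min F\ge\alpha\ell\operatorname{dist}(y,Y^\star)^2\quad\text{on the whole box}.$$

Apply (15) with $\omega\equiv1$, so that $\mathcal T\le0$, and center each step at the point of $Y^\star$ nearest to the current $y$. Then (15) holds with $\|y\|^2$ replaced by $\ell\operatorname{dist}(y,Y^\star)^2$ in the definition of $Q$. For this $Q$,

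$$Q^+\le\theta^2\ell\operatorname{dist}(u,Y^\star)^2+\tfrac32\theta^2\|v\|^2 .$$

The growth bound now gives (16) with $\Xi=0$. Thus $V$ decays geometrically, and by (15) so does $\|v\|$. Since $u^+-u=\theta v$, the sequences $u$, $y$, and $w$ converge exponentially to one point of $Y^\star$. Finally, $x_a=\nabla f_a^*(w_a)$ converges exponentially to $x_a^\star$. $\blacksquare$

## References

[1] Y. Li, D. W. Gao, W. Gao, H. Zhang, and J. Zhou, "A distributed double-Newton descent algorithm for cooperative energy management of multiple energy bodies in energy internet," *IEEE Trans. Ind. Informat.*, 2021, doi: 10.1109/TII.2020.3029974.

[2] P. Yi, Y. Hong, and F. Liu, "Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems," *Automatica*, vol. 74, 2016.

[3] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, 2019.

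[4] Z.-Q. Luo and P. Tseng, "On the convergence rate of dual ascent methods for linearly constrained convex minimization," *Math. Oper. Res.*, vol. 18, 1993.

[5] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, "Decentralized optimization with coupled constraints," arXiv:2407.02020.

[6] D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov, "Decentralized optimization with mixed affine constraints," arXiv:2602.04479.

[7] L. Ding, H. Lu, and J. Yang, "On the local linear convergence of operator splitting methods for conic programming," arXiv:2608.16054.

[8] R. T. Rockafellar, "Generic linear convergence through metric subregularity in a variable-metric extension of the proximal point algorithm," *Comput. Optim. Appl.*, 2023.

[9] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

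[10] I. Anagnostides and T. Sandholm, "Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis," arXiv:2410.21636.

[11] D. Cortild and C. Cartis, "From worst-case to smoothed complexity in continuous optimization," arXiv:2611.14282.

[12] P. Rebeschini and S. Tatikonda, "Locality in network optimization," arXiv:1509.06246.

[13] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," arXiv:2101.03067.

[14] D. Gamarnik, D. A. Goldberg, and T. Weber, "Correlation decay in random decision networks," *Math. Oper. Res.*, vol. 39, 2014.

[15] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM J. Optim.*, vol. 16, 2006.

[16] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

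[17] N. Ta-Shma, "A simple proof of the isolation lemma," *Electron. Colloq. Comput. Complexity*, 2015.

[18] L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*. Amer. Math. Soc., 1995.

[19] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton Univ. Press, 1982.

[20] O. A. McBryan and T. Spencer, "On the decay of correlations in SO(n)-symmetric ferromagnets," *Commun. Math. Phys.*, vol. 53, 1977.

[21] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, 1975.

[22] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions," *Commun. Math. Phys.*, vol. 130, 1990.

[23] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.
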